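\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Pivots for the mean of a long memory linear process: the cube and the fourth power of the classical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual confidence intervals for the mean of a linear process with memory parameter $d$ have length of order $n^{d-1/2}$. We determine how far this order can be improved for fractionally integrated processes. For lattice innovations we construct an asymptotically normal pivot whose intervals have length $n^{4(d-1/2)+o(1)}$, even when $d$ and the ARMA coefficients are estimated. We prove that no procedure, randomized or not, has a better exponent under any innovation law. If the innovations have both an atom and a density component that is bounded below on an interval, the optimal length is exactly of order $n^{3(d-1/2)}$.
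\end{abstract}

\section{Introduction and background}

Cs\"org\H{o}, Nasari and Ould-Haye \cite{CNO} sought more accurate inference for the mean $\mu$ of a linear process by attaching random weights to the observations. Their central limit theorems (CLTs) ask only for moments of the innovations, which may therefore be continuous, discrete or mixed. Nasari and Ould-Haye \cite{NO} extended the method and, under short memory, obtained Edgeworth expansions without Cram\'er's condition. Both papers aim at the coverage probability. Under long memory with parameter $d\in(0,1/2)$, their intervals keep the classical length, of order $n^{d-1/2}$. Here we ask how short an interval with the right coverage can be when the law of the innovations is left equally free.

The order $n^{d-1/2}$ is commonly regarded as the price of long memory. Adenstedt \cite{A} proved that the best linear unbiased estimator has this rate, and Samarov and Taqqu \cite{ST} found that it gains very little over the sample mean. See Ginovyan \cite{Gi} for a recent survey. For Gaussian data, M-estimators are equivalent to the sample mean (Beran \cite{Be}) and the rate is minimax (cf.\ Dahlhaus \cite{Da} and Takabatake \emph{et al.}\ \cite{TYZ}). Hallin \emph{et al.}\ \cite{HTSC} studied efficiency for innovations with a regular density. We know of no earlier improvement of the exponent, and of no lower bound that covers arbitrary innovations.

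We show that the exponent depends on the innovations. Write the shortest attainable length as $N^{d-1/2}$, so that $N$ is the order of the number of observations that the sample mean would need to do as well. For every causal invertible FARIMA process the following holds.
\begin{center}
\begin{tabular}{l|l}
\hline\hline
Innovations & Order of $N$\\
\hline
finite Fisher information (the classical case) & $n$\\
an atom, and a density part bounded below on an interval & $n^3$\\
finitely many values & at least $n^4$\\
lattice, with a finite fourth moment & at least $n^4/\log^2n$\\
arbitrary & at most $n^4\log n$\\
\hline
\end{tabular}
\end{center}
In particular, with $\pm1$ innovations and $d<3/8$, the mean of a long memory process can be estimated faster than $n^{-1/2}$.

The exponents arise as follows. If the last $L$ innovations are known, with $L$ at least of order $n$, then a suitable filter of length comparable to $n$ suppresses the remaining ones up to lag $n^2L$. An atom allows us to recover of the order of $n$ innovations. Discreteness allows us to recover about $n^2$ of them, although nearly all of these precede the sample. Beyond lag $n^2\log n$, innovations with any law jointly produce a Gaussian component, and this hides a shift of $\mu$.

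Several ingredients have antecedents. Discrete inputs are known to permit very fast identification of a \emph{filter} (Gamboa and Gassiat \cite{GG}, Gassiat and Gautherat \cite{GGa}). Peaked polynomials were used to recover a binary word of length $L$ from $O(\sqrt L)$ power sums by Krasikov and Roditty \cite{KR}; see also Borwein \emph{et al.}\ \cite{BEK}. The use of Gaussian noise to erase a lattice is familiar from Micciancio and Regev \cite{MR}. In continuous time, Zhao \cite[Section 20.8]{Z} shows that an interval of increments of a finite activity fractional L\'evy process reveals its jump history.

Section \ref{clt} introduces the pivots and states their CLTs. Section \ref{ci} gives the lower bounds and the resulting optimal lengths. All proofs are in Section \ref{proofs}.

\section{CLT for pivots based on recovered innovations}\label{clt}

We observe $X_1,\ldots,X_n$ from
\begin{equation}\label{model}
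X_t=\mu+\sum_{j=0}^\infty a_j\zeta_{t-j},\qquad
A(z):=\sum_{j=0}^\infty a_jz^j=(1-z)^{-d}\Psi(z),\qquad 0<d<\tfrac12 .
\end{equation}
The $\zeta_t$ are i.i.d.\ with law $F$, mean zero and variance $\sigma^2\in(0,\infty)$. The function $\Psi$ has real coefficients, $\Psi(0)>0$, and it is analytic and has no zeros on a closed disc $|z|\le\varrho$ with $\varrho>1$. This includes all causal invertible FARIMA processes with long memory.

\medskip\noindent\textbf{Notations.} The backshift operator is $B$, and $\xi_j:=\zeta_{n-j}$ is the innovation at lag $j$ from the end of the sample. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$, and $\Phi$ for the standard normal distribution function. Put
\[
g(x):=\frac{\Psi(1)\Gamma(x+d)}{\Gamma(d)\Gamma(x+1)},\qquad x\ge1 .
\]
This function is decreasing, $g(x)\asymp x^{d-1}$, and $xg'(x)/g(x)$ is bounded. The Fej\'er polynomial $p_l$, of degree $l-1$, is defined by $p_l(\sin^2x)=(\sin lx/(l\sin x))^2$. On $[0,1]$ it satisfies
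\begin{equation}\label{fejer}
p_l(0)=1,\qquad 0\le p_l(y)\le\min\{1,(l^2y)^{-1}\},\qquad p_l(y)\ge 4/\pi^2\ \text{ if }y\le l^{-2}.
\end{equation}

Removing the last $L$ innovations from the data leaves
\begin{equation}\label{Z}
Z^L_t:=X_t-\sum_{i=n-L+1}^ta_{t-i}\zeta_i .
\end{equation}
Let $m=\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is a sufficiently small constant that depends on the model. Lemma \ref{poly} provides a polynomial $U_{m,L}$ of degree at most $m$, with $U_{m,L}(1)=1$, for which $U_{m,L}(B)Z_n^L$ has variance asymptotic to $\sigma^2s_{m,L}^2$, where
\[
s_{m,L}^2:=\sum_{j\ge L}g(j)^2\,p_{\lfloor m/2\rfloor}(L/j)^2 .
\]
Our pivots have the form
\begin{equation}\label{pivot}
G_n:=\frac{\hat\mu_n-\mu}{\hat s_n},\qquad
\hat\mu_n:=\hat U_{m,L}(B)\hat Z_n^L,\qquad \hat s_n:=\hat\sigma\,\hat s_{m,L}.
\end{equation}
The hats mean that $\xi_0,\ldots,\xi_{L-1}$ and any unknown parameters of $A$ are replaced by the estimates constructed in Section \ref{proofs}, and $\hat\sigma^2=L^{-1}\sum_{j<L}\hat\xi_j^2$. These estimates do not change when a constant is added to the data. Hence the law of $G_n$ does not depend on $\mu$.

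The following condition allows for an unknown filter.

\medskip\noindent
(P) $A=A_\theta$, where $\theta\in\mathbb R^\nu$ has $d$ as a coordinate. Near the true value, $\theta\mapsto\Psi_\theta$ is twice continuously differentiable in the maximum norm on $|z|\le\varrho$. At the true value, the $\nu$ partial derivatives of $A_\theta$ are linearly independent. A shift-invariant estimator with $\hat\theta-\theta=O_P(n^{-1/3})$ is available.

\medskip
For an identifiable FARIMA model with known $\Psi(0)$ and $E\zeta_1^4<\infty$, condition (P) holds with Whittle's estimator, which is $\sqrt n$-consistent \cite{GS}.

\begin{thm}\label{quartic}
Assume that $E\zeta_1^4<\infty$ and that $\zeta_1$ takes its values in a known set $\mathbb D$ whose points are at least one unit apart. Let $A$ be known, or let (P) hold. Then there is a pivot of the form (\ref{pivot}) such that, as $n\to\infty$,
\begin{equation}\label{conv}
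P(G_n\le x)\to\Phi(x)\ \text{ for all }x\in\mathbb R,\qquad \hat s_n/s_n\to1\ \text{ in probability},
\end{equation}
where the constants $s_n$ satisfy

\noindent(A) $s_n\asymp n^{4d-2}$ if $\mathbb D$ is finite;

\noindent(B) $s_n\asymp(n^4/\log^2n)^{d-1/2}$ if $\mathbb D$ is infinite.
\end{thm}

The unit spacing is only a normalization, since a scale factor can be moved into $\Psi$. The next result shows that one atom, however small, already changes the exponent.

\begin{thm}\label{cubic}
Let $A$ and $F$ be known, and let $F$ have an atom. Then there is a pivot of the form (\ref{pivot}) that satisfies (\ref{conv}) with $s_n\asymp n^{3d-3/2}$.
\end{thm}

\section{Shortest confidence intervals for the population mean $\mu$}\label{ci}

Under either theorem, $\hat\mu_n\pm\Phi^{-1}(1-\alpha/2)\hat s_n$ is a confidence interval of asymptotic size $1-\alpha$. To see whether it can be shortened, let $\Delta_n(h)$ be the total variation distance between the laws of $(X_1,\ldots,X_n)$ with means $\mu$ and $\mu+h$. Adjoining random weights that are independent of the data leaves this distance unchanged. Bounds on $\Delta_n$ therefore apply to all randomized procedures.

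\begin{thm}\label{lower}
For every process (\ref{model}) there is a constant $C$ such that the following hold for all $n\ge2$ and $h\in\mathbb R$.

\noindent(A) With no further condition on $F$,
\[
\Delta_n(h)\le C|h|\,(n^4\log n)^{1/2-d}+C/n .
\]
(B) If $F$ dominates a positive multiple of Lebesgue measure on some interval, then
\[
\Delta_n(h)\le C|h|\,n^{3(1/2-d)}+C/n .
\]
\end{thm}

Fix $0<\alpha<1/2$. Let $\ell_n$ be the infimum of the $h$ for which some possibly randomized interval of length at most $h$ covers $\mu$ with probability at least $1-\alpha$, for every $\mu$. The interval may depend on $A$ and $F$.

\begin{corollary}\label{cor}
(A) For every $F$ there is $c>0$ such that $\ell_n\ge c(n^4\log n)^{d-1/2}$ for large $n$. If $F$ has finite support, then $\ell_n=O(n^{4d-2})$. If $F$ has finite support, or is a lattice law with a finite fourth moment, then
\[
\lim_{n\to\infty}\frac{\log\ell_n}{\log n}=4d-2 .
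\]
(B) If $F$ has an atom and satisfies the condition in Theorem \ref{lower}(B), then $\ell_n\asymp n^{3d-3/2}$.

\noindent(C) If $F$ has finite Fisher information for location, then $\ell_n\asymp n^{d-1/2}$.
\end{corollary}

Part (C) is a direct consequence of \cite{A} and is included for comparison.

\begin{remark}
For finite support, our upper and lower bounds differ by the factor $(\log n)^{1/2-d}$. We have not closed this gap. The order in part (B) is exact.
\end{remark}

\begin{remark}
These results describe the information contained in exact observations. Our filters have very large coefficients, and the proofs use the data to $O(n\log n)$ digits in Theorem \ref{quartic} and to $O(n)$ digits in Theorem \ref{cubic}. The sensitivity is inherent in the problem: by Corollary \ref{cor}(C), adding any fixed amount of Gaussian noise to the innovations restores the classical rate. We also use the analytic form of $A$, which is stronger than the assumption $a_j\sim cj^{d-1}$ of \cite{CNO}.
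\end{remark}

\section{Proofs}\label{proofs}

Below, $n$ is large. The positive constants $c,C$ depend only on the model and may change from line to line. Under (P), constants that concern the filter are uniform near the true $\theta$, and $\nabla$ denotes differentiation in $\theta$. We write $[z^j]H$ for the $j$th Taylor coefficient of $H$ at zero, and
\[
\|H\|:=\max_{|z|\le\varrho}|H(z)|,\qquad \|q\|_\infty:=\max_{[0,1]}|q|,\qquad \|q\|_2^2:=\int_0^1q(y)^2y^{-2d}\,dy .
\]
For a polynomial $U$ let $f_U(j):=[z^j](UA)$. If $\deg U<\min(L,n)$, then
\begin{equation}\label{UZ}
U(B)Z_n^L=U(1)\mu+\sum_{j\ge L}f_U(j)\xi_j .
\end{equation}

\begin{lemma}\label{coef}
If $H$ is analytic on $|z|\le\varrho$, $\beta\ge-1/2$ and $j\ge1$, then
\[
\big|[z^j](1-z)^\beta H(z)\big|\le\|H\|\,\big(C(\beta+1)/j\big)^{\beta+1}.
\]
\end{lemma}

\begin{proof}
Deform Cauchy's integral to the circle $|z|=\varrho$ and the two sides of the slit $[1,\varrho]$. The slit contributes at most $\|H\|\int_0^\infty y^\beta e^{-cjy}dy=\|H\|\Gamma(\beta+1)(cj)^{-\beta-1}$. The circle contributes at most $\|H\|C^{\beta+1}\varrho^{-j}$. Now use $\Gamma(s)\le(Cs)^s$ and $e^{-x}\le(s/x)^s$ with $s=\beta+1\ge1/2$.
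\end{proof}

Let $\pi_j:=[z^j](1/A)$. Differentiation in $d$ inserts a factor $\pm\log(1-z)$ in the same contour integral. Hence, for $0\le k\le2$ and $j\ge2$,
\begin{equation}\label{der}
j^{1-d}|\nabla^ka_j|+j^{2-d}|\nabla^k(a_j-a_{j-1})|+j^{1+d}|\nabla^k\pi_j|\le C\log^kj .
\end{equation}
Define the residuals $e_t:=\sum_{i=0}^{t-1}\pi_i(X_{t-i}-\bar X_n)$. Since $\sum_i\pi_i=0$,
\begin{equation}\label{res}
e_t=\zeta_t-r_t,\qquad r_t:=\sum_{j\ge0}\pi_{t+j}(X_{-j}-\bar X_n),\qquad \max_{n/2\le t\le n}|r_t|\le CY_n,
\end{equation}
where $Y_n:=\sum_{j\ge0}(n+j)^{-1-d}|X_{-j}-\bar X_n|$ and $EY_n=O(n^{-d})$.

The next lemma is used for both the upper and the lower bounds. It says that, at remote lags, filtering the data amounts to choosing a polynomial in $1/j$.

\begin{lemma}\label{poly}
There is $C_0$ such that the following hold whenever $m\ge2$ and $L\ge C_0m$.

\noindent(A) For every $U$ of degree at most $m$ there is a polynomial $q$ of degree at most $2m$ with $q(0)=U(1)$ and
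\[
|f_U(j)/g(j)-q(L/j)|\le(C_0m/L)^m\|q\|_\infty,\qquad j\ge L .
\]
(B) For every $q$ of degree at most $m/2$ there is $U$ of degree at most $m$ with $U(1)=q(0)$, $\|U\|\le(C_0L/m)^{m/2}\|q\|_\infty$ and
\[
|f_U(j)/g(j)-q(L/j)|\le(C_0m/L)^{m/2}(L/j)^2\|q\|_\infty,\qquad j\ge L .
\]
Under (P), $\|\nabla U\|$ obeys the same bound as $\|U\|$.
\end{lemma}

\begin{proof}
Let $\deg U\le m$ and write
\[
U(z)\Psi(z)/\Psi(1)=\sum_{r=0}^{2m}c_r(1-z)^r+(1-z)^{2m+1}H(z).
\]
By Cauchy's estimates, $|c_r|$ and $\|H\|$ are at most $C^m\|U\|$. The binomial series and Lemma \ref{coef} give
\[
\Big|\frac{f_U(j)}{g(j)}-R(j)\Big|\le C^m\|U\|\Big(\frac mj\Big)^{2m+1},\qquad
R(x):=\sum_{r=0}^{2m}c_r\prod_{i=1}^r\frac{d-i}{x+d-i}.
\]
For complex $x$ with $|x|\ge4m$, each factor in these products has modulus at most one. Thus $R(x)=\sum_{s\ge0}\gamma_s(m/x)^s$, with $\gamma_0=U(1)$ and $|\gamma_s|\le C^m4^s\|U\|$. It follows that, for $M\le2m$ and $j\ge8m$,
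\begin{equation}\label{expand}
\Big|\frac{f_U(j)}{g(j)}-\sum_{s=0}^M\gamma_s\Big(\frac mj\Big)^s\Big|\le C^m\|U\|\Big(\frac mj\Big)^{M+1}.
\end{equation}

We next bound $U$ in terms of $\gamma^*:=\max_{s\le m}|\gamma_s|$. For $1\le r\le m$, consider the coefficient of $1/x$ in the expansion at infinity of $R(x)\prod_{i=1}^{r-1}(x+d-i)$. By the definition of $R$ it equals $c_r\prod_{i=1}^r(d-i)$. By the series for $R$ its modulus is at most $\gamma^*m(2m)^{r-1}$. Since $\prod_{i=1}^r|d-i|\ge(r-1)!/2$, we get $|c_r|\le2me^{2m}\gamma^*$. Also $c_0=\gamma_0$. Now $U$ is the Taylor polynomial of degree $m$, at $z=1$, of $\Psi(1)\Psi(z)^{-1}\sum_{r\le m}c_r(1-z)^r$. Therefore
\begin{equation}\label{inverse}
\|U\|\le C^m\gamma^* .
\end{equation}
In particular, the linear map $T:U\mapsto(\gamma_0,\ldots,\gamma_m)$ is a bijection.

Recall that the coefficients of a polynomial $q$ of degree at most $2m$ are bounded by $C^m\|q\|_\infty$. For (A), take $q(y)=\sum_{s\le2m}\gamma_s(my/L)^s$. Then (\ref{inverse}) gives $\|U\|\le C^m(L/m)^m\|q\|_\infty$, and we apply (\ref{expand}) with $M=2m$.

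For (B), define $U$ by $\sum_{s\le m}\gamma_s(my/L)^s=q(y)$. Then (\ref{inverse}) gives $\|U\|\le C^m(L/m)^{m/2}\|q\|_\infty$, and we apply (\ref{expand}) with $M=m$. Finally, differentiating the formula for $R$ with $U$ fixed shows that $\nabla T$ has norm at most $C^m$, and $\nabla U=-T^{-1}(\nabla T)U$.
\end{proof}

The filter $U_{m,L}$ in (\ref{pivot}) is the one that part (B) assigns to $q=p_{\lfloor m/2\rfloor}$.

\begin{lemma}\label{oracle}
Let $m=\lfloor\varepsilon n\rfloor<n$ and $4C_0m\le L\le n^2$. Then $s_{m,L}\asymp(m^2L)^{d-1/2}$, and $(U_{m,L}(B)Z_n^L-\mu)/(\sigma s_{m,L})$ is asymptotically standard normal.
\end{lemma}

\begin{proof}
Put $l=\lfloor m/2\rfloor$ and $N=l^2L$. By (\ref{UZ}) and Lemma \ref{poly}(B),
\[
U_{m,L}(B)Z_n^L-\mu=\sum_{j\ge L}g(j)p_l(L/j)\xi_j+O_P(2^{-m}).
\]
By (\ref{fejer}), the $j$th coefficient is at most $Cj^{d-1}\min(1,j/N)$, and it is at least $cj^{d-1}$ when $j\ge N$. Hence $s_{m,L}^2\asymp N^{2d-1}$. The largest coefficient is $O(N^{d-1})=o(s_{m,L})$, so Lindeberg's theorem applies.
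\end{proof}

\subsection*{Proof of Theorem \ref{quartic}}

We treat case (P). If $A$ is known, Step 2 is omitted. Write $e_t(\theta')$ and $Z_t^L(\theta')$ for the quantities computed with $A_{\theta'}$, and $\theta$ for the true value.

If $\mathbb D$ is finite, fix a positive integer $\omega$ with $4^\omega\ge8\max_{x\in\mathbb D}|x|$. Otherwise let $\omega=\lceil\log n\rceil$. Put
\[
l:=\lfloor m/(4\omega)\rfloor,\qquad K:=\lfloor l^2/2\rfloor\asymp n^2/\omega^2 .
\]
We shall recover $\xi_0,\ldots,\xi_{K-1}$ exactly. By the fourth moment condition, with probability tending to one,
\begin{equation}\label{good}
|\xi_j|\le(n+j)^{1/4}\ \text{ for all }j\ge0,\qquad \max_{1\le t\le n}|X_t-\mu|\le n^{1/4}.
\end{equation}
All deterministic bounds below are made on this event.

\medskip\noindent\emph{Step 1: the second half of the sample.}
By (\ref{der}), (\ref{res}) and (\ref{good}),
\[
\max_{n/2<t\le n}|e_t(\hat\theta)-\zeta_t|\le CY_n+Cn^{1/4}|\hat\theta-\theta|=o_P(1).
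\]
Rounding to the nearest point of $\mathbb D$ thus recovers all $\xi_j$ with $j<\lceil n/2\rceil$, with probability tending to one.

\medskip\noindent\emph{Step 2: known innovations sharpen the estimate of $\theta$.}
For $n/2\le L\le K$ we construct $\theta_L$ from the data and $\xi_0,\ldots,\xi_{L-1}$ so that, with probability tending to one,
\begin{equation}\label{sharp}
|\theta_L-\theta|\le(C_1m/L)^m\quad\text{for all these }L,
\end{equation}
where $C_1$ does not depend on $\varepsilon$.

Take $\varepsilon\le1/8$. For $3n/4<t\le n$ and $1\le r\le m$, put $D_{t,r}(\theta'):=(1-B)^{r+1}Z_t^L(\theta')$. At the true value this involves only the $\xi_j$ with $j\ge L$. Their coefficients are $[z^{j-n+t}](1-z)^{r+1}A$, and $j-n+t\ge j/2$. Lemma \ref{coef} gives
\begin{equation}\label{small}
|D_{t,r}(\theta)|\le C\sum_{j\ge L}(Cr/j)^{r+2-d}j^{1/4}\le(Cr/L)^r .
\end{equation}
The bound on $a_j-a_{j-1}$ in (\ref{der}) gives, near $\theta$,
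\begin{equation}\label{smooth}
|\nabla D_{t,r}|+|\nabla^2D_{t,r}|\le C2^rn^{1/4}.
\end{equation}

We also need a lower bound on the gradient. By linear independence, there is $J$ such that $\max_{i\le J}|v\cdot\nabla a_i|\ge c$ for every unit vector $v\in\mathbb R^\nu$. We have
\[
v\cdot\nabla D_{t,r}(\theta)=-\sum_{i=0}^{t-n+L-1}\beta_i\zeta_{t-i},\qquad
\sum_i\beta_iz^i:=(1-z)^{r+1}\,v\cdot\nabla A(z).
\]
Multiplying the last series by $(1-z)^{-r-1}$ shows that
\[
\max_{i\le J}|\beta_i|\ge c\binom{r+J+1}{J}^{-1}\ge2c_12^{-r}
\]
for some $c_1>0$. Fix all innovations except the one that carries this largest coefficient. At most one of its values in $\mathbb D$ makes $|v\cdot\nabla D_{t,r}(\theta)|<c_12^{-r}$. So, given $(\zeta_i)_{i<t-J}$, this inequality has probability at most $\max_xF(\{x\})<1$. Using times spaced $J+1$ apart, we see that it holds for all $t\in(3n/4,n]$ with probability at most $e^{-cn}$.

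Take a union bound over $r$, over $L$, and over a net of the unit sphere with mesh $c4^{-r}n^{-1/4}$. There are at most $n^3(C4^mn^{1/4})^\nu$ cases, which is $o(e^{cn})$ if $\varepsilon$ is small. By (\ref{smooth}), the lower bound passes from the net to the sphere, with $c_1/2$ in place of $c_1$. Taylor's formula and (\ref{smooth}) now show that, with probability tending to one, for all $r$ and $L$,
\begin{equation}\label{inject}
\max_t|D_{t,r}(\theta')-D_{t,r}(\theta)|\ge c2^{-r}|\theta'-\theta|
\quad\text{whenever }|\theta'-\theta|\le c4^{-r}n^{-1/4}.
\end{equation}

Let $\rho_r:=4^{-r}n^{-3/10}$ and $\theta^{(0)}:=\hat\theta$. For $r=1,\ldots,m$, let $\theta^{(r)}$ minimize $\max_t|D_{t,r}(\theta')|$ over the ball $|\theta'-\theta^{(r-1)}|\le\rho_r$. If this ball contains $\theta$, then (\ref{small}) and (\ref{inject}) give $|\theta^{(r)}-\theta|\le(C_1r/L)^r$. For $\varepsilon\le1/(16C_1)$,
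\[
4^r(C_1r/L)^r\le(8C_1r/n)\,2^{1-r}\le C/n ,
\]
so the next ball contains $\theta$ too. The first ball contains $\theta$ with probability tending to one. Hence $\theta_L:=\theta^{(m)}$ satisfies (\ref{sharp}).

Let $U_{\theta'}$ be the filter that Lemma \ref{poly}(B) assigns, at parameter $\theta'$, to a polynomial with $\|q\|_\infty\le1$. Its value at $z=1$ does not depend on $\theta'$. Also $|Z_t^L-\mu|+|\nabla Z_t^L|\le n^C$ near $\theta$. So, for small $\varepsilon$,
\begin{equation}\label{plug}
\big|U_{\theta_L}(B)Z_n^L(\theta_L)-U_\theta(B)Z_n^L(\theta)\big|
\le n^C\Big(\frac{C_0L}m\Big)^{m/2}\Big(\frac{C_1m}L\Big)^m\le2^{-m}.
\end{equation}

\medskip\noindent\emph{Step 3: one more innovation.}
Suppose that $\xi_0,\ldots,\xi_{L-1}$ have been recovered, where $n/2\le L<K$. Take
\[
q(y):=\big(y\,p_l(1-y)\big)^{2\omega}.
\]
Its degree is $2\omega l\le m/2$, and $q(0)=0$, $q(1)=\|q\|_\infty=1$. For $j>L$, (\ref{fejer}) gives
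\[
0\le q(L/j)\le\Big(\frac L{l^2(j-L)}\Big)^{2\omega}\le\frac{4^{-\omega}}{(j-L)^2}.
\]
Since $g$ is decreasing, (\ref{UZ}) and Lemma \ref{poly}(B) yield, for small $\varepsilon$,
\[
\Big|\frac{U_\theta(B)Z_n^L(\theta)}{g(L)}-\xi_L\Big|
\le4^{-\omega}\sum_{j>L}\frac{|\xi_j|}{(j-L)^2}+2^{-m}\sum_{j\ge L}\Big(\frac Lj\Big)^2|\xi_j| .
\]
The first term is at most $\pi^2/48<1/4$ if $\mathbb D$ is finite, and it is at most $C4^{-\omega}n^{1/2}=o(1)$ otherwise. The second term is exponentially small. By (\ref{sharp}) and (\ref{plug}), replacing $\theta$ by $\theta_L$ in the numerator and in $g(L)$ also makes an exponentially small change. Rounding the resulting ratio to $\mathbb D$ therefore gives $\xi_L$.

All the bounds hold simultaneously in $L$, on one event that is defined in terms of the true innovations and has probability tending to one. On it, induction recovers $\xi_0,\ldots,\xi_{K-1}$.

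\medskip\noindent\emph{Step 4: the pivot.}
Use (\ref{pivot}) with $L=K$ and parameter $\theta_K$. By (\ref{plug}), $\hat\mu_n$ is exponentially close to the statistic in Lemma \ref{oracle}. The law of large numbers gives $\hat\sigma\to\sigma$ in probability. Since $\nabla s_{m,K}^2$ is bounded, (\ref{sharp}) gives $\hat s_{m,K}/s_{m,K}\to1$ in probability. Thus (\ref{conv}) holds with $s_n=\sigma s_{m,K}\asymp(n^4/\omega^2)^{d-1/2}$. $\square$

\subsection*{Proof of Theorem \ref{cubic}}

Let $x_0$ be an atom of mass $\lambda$, and let $\mathcal A$ be the set of atoms of mass at least $\lambda/8$. Choose $\tau>0$ such that no other point of $\mathcal A$ lies within $3\tau$ of $x_0$. Put
\[
L:=\lfloor\delta_2n\rfloor,\qquad D:=\lfloor\delta_1L\rfloor,\qquad I:=\{n-L+1,\ldots,n\}.
\]
The small constants $\delta_1$, $\delta_2$ and $\varepsilon$ are chosen in this order. By Lagrange's formula, a polynomial of degree at most $D$ that is bounded by one at $D+1$ points of $I$ is bounded on all of $I$ by
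\[
\sum_{i=0}^D\frac{L^D}{i!\,(D-i)!}=\frac{(2L)^D}{D!}\le M:=(6/\delta_1)^D .
\]

The remainder $r_t$ in (\ref{res}) is very nearly a polynomial on $I$. Indeed, Lemma \ref{coef} with $H=1/\Psi$ gives $|(1-B)^{D+1}r_t|\le(CD/n)^{D+1}Y_n$ for $t\in I$. Let $P_0$ interpolate $r_t$ at the first $D+1$ points of $I$. By Newton's formula, with probability tending to one,
\[
\max_I|r_t-P_0(t)|\le\binom L{D+1}(CD/n)^{D+1}Y_n\le\eta:=(C_2\delta_2)^D,
\]
where $C_2$ does not depend on $\delta_1$ or $\delta_2$. Choose $\delta_2$ so that $M\eta\le2^{-D}$.

Call a polynomial $\hat P$ of degree at most $D$ \emph{admissible} if $\max_I|\hat P|\le\tau$ and
\[
|e_t+\hat P(t)-x_0|\le\eta\quad\text{for at least $\lambda L/2$ points }t\in I .
\]
Select an admissible $\hat P$ as a measurable function of the residuals, taking $\hat P=0$ if there is none. Put $\hat\zeta_t:=e_t+\hat P(t)$. By (\ref{res}) and the law of large numbers, $P_0$ is admissible with probability tending to one. We show that every admissible polynomial is then close to $P_0$.

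Say that $Q$ \emph{matches} at $t$ if $|\zeta_t-Q(t)|\le2\eta$. We claim that, with probability tending to one, no $Q$ of degree at most $D$ matches at $\lambda L/3$ or more points $t\in I$ with $\zeta_t\notin\mathcal A$.

To see this, for each set $S\subset I$ of $D+1$ points let $Q_S$ interpolate $\zeta_t$ on $S$. If $Q$ matches on $S$, then $|\zeta_t-Q_S(t)|\le4M\eta$ at every point where $Q$ matches. The restriction of $F$ to the complement of $\mathcal A$ gives mass at most $\lambda/7$ to every sufficiently short interval. Condition on $(\zeta_t)_{t\in S}$. By Hoeffding's inequality, the number of $t\in I\setminus S$ with $\zeta_t\notin\mathcal A$ and $|\zeta_t-Q_S(t)|\le4M\eta$ exceeds $\lambda L/4$ with probability at most $e^{-c\lambda^2L}$. Choose $\delta_1$ so that $\binom L{D+1}e^{-c\lambda^2L}\to0$ and $D+1\le\lambda^2L/48$. A union bound over $S$ proves the claim.

If $\hat P$ is admissible, then $Q:=x_0+P_0-\hat P$ matches at $\lambda L/2$ or more points. By the claim, $\zeta_t\in\mathcal A$ at $\lambda L/6$ or more of them. Since $|\mathcal A|\le8/\lambda$, a single atom $x_1$ occurs at $D+1$ of these points. Thus $\max_I|Q-x_1|\le2M\eta$. But $\max_I|Q-x_0|\le2\tau$, so $x_1=x_0$. Consequently, with probability tending to one,
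\[
\max_I|\hat\zeta_t-\zeta_t|\le2M\eta+\eta\le3\cdot2^{-D}.
\]

Finally, choose $\varepsilon$ so small that $L\ge4C_0m$ and $(C_0L/m)^{m/2}\le2^{D/2}$. Then
\[
|\hat\mu_n-U_{m,L}(B)Z_n^L|\le Cn2^{-D/2}
\]
with probability tending to one, and $\hat\sigma\to\sigma$ in probability. Lemma \ref{oracle} completes the proof, since $m^2L\asymp n^3$. $\square$

\subsection*{Proof of Theorem \ref{lower}}

The first lemma shows that a block of innovations enlarges Gaussian noise that is already present, whatever their law.

\begin{lemma}\label{gain}
There are $\kappa,c,b_0>0$, depending only on $F$, with the following property. Let $b\ge b_0$, let $v,v_1,\ldots,v_b$ be vectors in any Euclidean space, and put
\[
V:=b\,vv^\top,\qquad E:=\sum_{j=1}^b(v_j-v)(v_j-v)^\top .
\]
Then there is a probability law $\mathcal Q$ such that
\[
d_{TV}\Big(\mathrm{Law}\Big(\sum_{j=1}^b\zeta_jv_j\Big)*N(0,V+E),\ \mathcal Q*N(0,(1+\kappa)V)\Big)\le e^{-cb}.
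\]
\end{lemma}

\begin{proof}
Let $\chi_0,\ldots,\chi_b$ be standard normal, independent of each other and of the innovations. The first law is that of
\[
\Big(\sum_{j=1}^b\zeta_j+\sqrt b\,\chi_0\Big)v+\sum_{j=1}^b(\zeta_j+\chi_j)(v_j-v).
\]
Choose $M$ such that $(-M,M)$ contains two support points of $F$. Condition on all the variables $\zeta_j+\chi_j$ and $\zeta_j1\{|\zeta_j|>M\}$, $1\le j\le b$. This fixes the second sum. The $\zeta_j$ remain independent, and each is either fixed or confined to $[-M,M]$.

Their conditional variances are bounded i.i.d.\ random variables. The common mean of these variances is positive, because the normal density has no zeros. Call it $4\kappa$. By Hoeffding's inequality, the variances add up to at least $2\kappa b$ outside an event of probability $e^{-cb}$.

It is therefore enough to prove the following. If $S$ is a sum of $b$ independent centered variables bounded by $2M$, and $\mathrm{Var}\,S\ge2\kappa b$, then $\mathrm{Law}(S)*N(0,b)$ is within $e^{-cb}$ of a convolution of $N(0,(1+\kappa)b)$ with a probability law. All constants below depend only on $M$ and $\kappa$.

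The function $\Lambda(z):=b^{-1}\log Ee^{zS}-\kappa z^2/2$ is analytic and uniformly bounded in a fixed disc about zero. It satisfies $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)\ge\kappa$. Choose $\rho>0$ so that $\mathrm{Re}\,\Lambda''\ge\kappa/2$ on $|z|\le2\rho$. Then choose $t_0\in(0,\rho]$ so that $\Lambda(t)\le\kappa\rho^2/8$ for real $|t|\le t_0$. For such $t$ and $|u|\le\rho$,
\begin{equation}\label{vertical}
\mathrm{Re}\,\Lambda(t+iu)\le\Lambda(t)-\kappa u^2/4 .
\end{equation}
Define the bounded real function
\[
k(x):=\frac1{2\pi i}\int_{-i\rho}^{i\rho}e^{b\Lambda(z)-zx}\,dz .
\]
Move the segment to $\mathrm{Re}\,z=t$, where $|t|\le t_0$ and $tx\ge0$. By (\ref{vertical}), the horizontal sides contribute $O(e^{-\kappa\rho^2b/8})$.

Suppose first that $x\in J:=[b\Lambda'(-t_0),b\Lambda'(t_0)]$, and take $t$ with $b\Lambda'(t)=x$. Rescale $u$ by $\sqrt b$ and use Taylor's formula, with (\ref{vertical}) for domination. The vertical side contributes
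\[
e^{b\Lambda(t)-tx}\,(2\pi b\Lambda''(t))^{-1/2}(1+o(1)),
\]
uniformly as $b\to\infty$, and this is positive. If $x\notin J$, take $t=\pm t_0$ with the sign of $x$. Then
\[
\Lambda(t)-tx/b\le\Lambda(t)-t\Lambda'(t)\le-\kappa t_0^2/4,
\]
so $|k(x)|\le e^{-cb}$. Hence $k_+:=\max(k,0)1_J$ satisfies $\sup|k-k_+|\le e^{-cb}$.

Let $\varphi$ be the $N(0,(1+\kappa)b)$ density, and let $\psi$ be the density of $\mathrm{Law}(S)*N(0,b)$. The Fourier transform of $k*\varphi$ is $(Ee^{iuS})e^{-bu^2/2}1\{|u|\le\rho\}$. That of $\psi$ is the same without the indicator. Thus $\sup|\psi-k_+*\varphi|\le e^{-cb}$. Both $\psi$ and $k_+*\varphi$ have mass at most $e^{-cb}$ outside $[-Cb,Cb]$. Their $L^1$ distance is therefore at most $e^{-cb}$, with a smaller $c$. Normalizing $k_+$ to have mass one completes the proof.
\end{proof}

The second lemma passes between sums and integrals.

\begin{lemma}\label{osc}
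Let $w\in C^1[0,1]$ satisfy $\|yw'\|_2\le N\|w\|_2$, where $N\ge1$. For $L\ge1$ put $W(x):=g(x)w(L/x)$ and $S^2:=\int_L^\infty W^2$. Then $S^2\asymp L^{2d-1}\|w\|_2^2$. If $[L,\infty)$ is cut into blocks $[k_i,k_{i+1})$ of lengths $b_i\le\eta k_i/N$, then the oscillations of $W$ on the blocks satisfy
\[
\sum_ib_i(\mathrm{osc}_iW)^2\le C\eta^2S^2 .
\]
\end{lemma}

\begin{proof}
The substitution $y=L/x$ gives the first assertion, and also $\int_L^\infty x^2W'(x)^2dx\le CN^2S^2$. By the Cauchy--Schwarz inequality, $b_i(\mathrm{osc}_iW)^2\le\eta^2N^{-2}\int_{k_i}^{k_{i+1}}x^2W'(x)^2dx$.
\end{proof}

Let $v_j\in\mathbb R^n$ be the coefficient vector of $\xi_j$ in $(X_n,\ldots,X_1)$, and let $\mathbf 1=(1,\ldots,1)^\top$. Identify $u\in\mathbb R^n$ with $U(z)=\sum_{i=0}^{n-1}u_iz^i$. Then $u\cdot v_j=f_U(j)$ and $u\cdot\mathbf 1=U(1)$.

\medskip\noindent\emph{Proof of (A).}
For $\deg q\le2n$ we have the classical inequalities
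\begin{equation}\label{jacobi}
\|q\|_\infty\le Cn\|q\|_2,\qquad |q(0)|\le Cn^{1-2d}\|q\|_2,\qquad \|yq'\|_2\le Cn^2\|q\|_2 .
\end{equation}
The first follows by expanding in Legendre polynomials, since $y^{-2d}\ge1$. For the others, let $P_i$ be the orthonormal polynomials for $\|\cdot\|_2$. By \cite[Chapter IV]{Sz},
\[
P_i(1)^2=2i+1-2d,\qquad P_i(0)^2=(2i+1-2d)\binom{i-2d}{i}^2 .
\]
Summing $P_i(0)^2$ gives the second inequality. The operator $\mathcal T=y\,\partial_y+\frac12-d$ does not raise degrees, and $\langle\mathcal TP_i,P_j\rangle+\langle P_i,\mathcal TP_j\rangle=P_i(1)P_j(1)$. Its matrix is thus triangular, with entries bounded by $|P_i(1)P_j(1)|$. Its norm is at most $\sum_{i\le2n}P_i(1)^2$, which gives the third.

Let $\eta>0$ be small, and then $C_*$ large. Define
\[
k_1=K:=\lceil C_*n^2\log n\rceil,\qquad b_i:=\lfloor\eta k_i/n^2\rfloor,\qquad k_{i+1}:=k_i+b_i .
\]
With $\kappa$ from Lemma \ref{gain}, put
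\[
V_i:=b_iv_{k_i}v_{k_i}^\top,\qquad
E_i:=\sum_{k_i\le j<k_{i+1}}(v_j-v_{k_i})(v_j-v_{k_i})^\top,\qquad
\Sigma_i:=\sum_{r\ge i}(\kappa V_r-E_r).
\]
The series converge because $a_j=O(j^{d-1})$, so $\Sigma_i\to0$ as $i\to\infty$. We claim that, as quadratic forms,
\begin{equation}\label{forms}
\Sigma_i\ge(1+\kappa)V_i\ \text{ for every }i,\qquad
\mathbf 1\mathbf 1^\top\le C(n^2K)^{1-2d}\,\Sigma_1 .
\end{equation}

Fix $i$ and $u$. Take $q$ from Lemma \ref{poly}(A) with $m=n-1$ and $L=k_i$, and apply Lemma \ref{osc} with $w=q$ and $N=Cn^2$. By (\ref{jacobi}), $|f_U(j)-W(j)|\le2^{-n}g(j)\|q\|_2$ for $j\ge L$. Since $\sum_{r\ge i}b_rg(k_r)^2\le CL^{2d-1}$, these errors are negligible relative to $S$. For small $\eta$ and large $n$ we obtain
\[
\sum_{r\ge i}u^\top V_ru\ge S^2/2,\qquad \sum_{r\ge i}u^\top E_ru\le C\eta^2S^2,
\]
\[
u^\top V_iu\le Cb_iL^{2d-2}n^2\|q\|_2^2\le C\eta S^2 .
\]
Hence $u^\top\Sigma_iu\ge\kappa S^2/4\ge(1+\kappa)u^\top V_iu$ if $\eta$ is small enough. For $i=1$, (\ref{jacobi}) also gives $(u\cdot\mathbf 1)^2=q(0)^2\le C(n^2K)^{1-2d}S^2$. This proves (\ref{forms}).

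Let $\mathcal P_i$ be the law of $\sum_{k_i\le j<k_{i+1}}\xi_jv_j$. We have
\[
\Sigma_{i+1}=(V_i+E_i)+\big(\Sigma_i-(1+\kappa)V_i\big),
\]
and both terms are nonnegative definite. By Lemma \ref{gain}, $\mathcal P_i*N(0,\Sigma_{i+1})$ is within $e^{-cb_i}$ of $\mathcal Q_i*N(0,\Sigma_i)$ for some law $\mathcal Q_i$. Apply this for $i=r,r-1,\ldots,1$. It follows that
\[
\mathcal M_r:=\mathcal P_1*\cdots*\mathcal P_r*N(0,\Sigma_{r+1})
\]
differs in total variation from $\mathcal Q_1*\cdots*\mathcal Q_r*N(0,\Sigma_1)$ by at most
\[
\sum_ie^{-cb_i}\le C\sum_{k\ge K}e^{-c\eta k/n^2}\le1/n,
\]
provided that $C_*$ is large.

By (\ref{forms}), translation by $h\mathbf 1$ moves $N(0,\Sigma_1)$ by at most $C|h|(n^2K)^{1/2-d}$ in total variation. It therefore moves $\mathcal M_r$ by at most
\[
C|h|(n^2K)^{1/2-d}+2/n .
\]
Now let $r\to\infty$ with $n$ fixed. The added Gaussian noise vanishes, and $\mathcal M_r$ converges weakly to the law of $\sum_{j\ge K}\xi_jv_j$. Total variation is lower semicontinuous under weak convergence, so the bound holds for this law as well. Adding the independent vector $\sum_{j<K}\xi_jv_j$ cannot increase the distance. This proves (A) for large $n$, and enlarging $C$ covers all $n\ge2$.

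\medskip\noindent\emph{Proof of (B).}
Write $F=\lambda F_1+(1-\lambda)F_2$, where $\lambda>0$ and $F_1$ has a squared cosine density on an interval. Then $F_1$ has finite Fisher information. Generate the innovations from this mixture, and let $\mathcal S$ be the set of lags drawn from $F_1$.

For small $\eta$ and then large $C_*$, now use the blocks
\[
k_1=K:=\lceil C_*n\rceil,\qquad b_i:=\lfloor\eta k_i/n\rfloor,\qquad k_{i+1}:=k_i+b_i .
\]
Call block $i$ \emph{bad} if it contains fewer than $\lambda b_i/2$ points of $\mathcal S$. These events are independent and have probabilities at most $e^{-cb_i}$. Both the mean and the variance of $\sum_{i\text{ bad}}k_i/K$ are therefore at most
\[
C\sum_{k\ge K}(k/K)^2e^{-c\eta k/n}\le n/2
\]
when $C_*$ is large. By Chebyshev's inequality, outside an event of probability $2/n$,
\begin{equation}\label{bad}
\sum_{i\text{ bad}}k_i/K\le n .
\end{equation}

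Fix $\mathcal S$ satisfying (\ref{bad}), and fix $u$. Take $q$ from Lemma \ref{poly}(A) with $m=n-1$ and $L=K$, and put
\[
Q(y):=q(y)\prod_{i\text{ bad}}(1-k_iy/K),\qquad w(y):=Q(y)e^{-15ny}.
\]
By (\ref{bad}), $\deg Q\le3n$ and $|w|\le|q|$ on $[0,1]$. Moreover, $W(x)=g(x)w(K/x)$ vanishes at the left endpoint of every bad block.

Expand $Q$ in the Laguerre polynomials for the measure $dG=y^{-2d}e^{-30ny}dy$ on $(0,\infty)$. Their recurrence, their differential equation and their values at zero \cite[Section 5.1]{Sz} give, respectively,
\[
\int yQ^2\,dG\le\frac{12n+2}{30n}\int Q^2\,dG,\qquad
\int yQ'^2\,dG\le90n^2\int Q^2\,dG,
\]
\[
Q(0)^2\le Cn^{2-4d}\int Q^2\,dG .
\]
The first inequality implies $\int Q^2dG\le2\|w\|_2^2$. Hence
\begin{equation}\label{laguerre}
\|yw'\|_2\le Cn\|w\|_2,\qquad |u\cdot\mathbf 1|=|Q(0)|\le Cn^{1-2d}\|w\|_2 .
\end{equation}

We also have $\|q\|_\infty\le C^n\|Q\|_\infty$. Indeed, for degrees up to $3n$ the norm $\|\cdot\|_\infty$ agrees within a factor $C^n$ with the Mahler measure, which is multiplicative, and the product over bad blocks equals one at $y=0$. It follows that $\|q\|_\infty\le C^n\|w\|_2$, with $C$ independent of $C_*$. For large $C_*$, Lemma \ref{poly}(A) thus gives
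\[
|W(j)|\le|f_U(j)|+2^{-n}g(j)\|w\|_2,\qquad j\ge K .
\]

In a bad block let $j_i=k_i$. In any other block let $j_i$ minimize $|f_U|$ over its points in $\mathcal S$. Lemma \ref{osc} with $N=Cn$ shows that, for small $\eta$,
\[
S^2/2\le\sum_ib_iW(j_i)^2\le\frac4\lambda\sum_{j\in\mathcal S}f_U(j)^2+C4^{-n}S^2 .
\]
Together with (\ref{laguerre}) and $S^2\asymp K^{2d-1}\|w\|_2^2$, this yields
\begin{equation}\label{dual}
(u\cdot\mathbf 1)^2\le Cn^{3(1-2d)}\sum_{j\in\mathcal S}(u\cdot v_j)^2\qquad\text{for all }u\in\mathbb R^n .
\end{equation}

By duality, there are numbers $(t_j)_{j\in\mathcal S}$ with $\sum t_jv_j=\mathbf 1$ and $\sum t_j^2\le Cn^{3(1-2d)}$. Given $\mathcal S$, a shift of $\mu$ by $h$ is thus produced by shifting each $\xi_j$, $j\in\mathcal S$, by $ht_j$. The squared Hellinger distance between $F_1$ and its translate by $x$ is at most $Cx^2$, and squared Hellinger distances are subadditive over products. The conditional total variation distance is therefore at most $C|h|(\sum t_j^2)^{1/2}$. Averaging over $\mathcal S$ proves (B). $\square$

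\subsection*{Proof of Corollary \ref{cor}}

An interval of length at most $h$ cannot contain both $\mu$ and $\mu+2h$. If it has coverage at least $1-\alpha$ under both means, then $\Delta_n(2h)\ge1-2\alpha$. Theorem \ref{lower} now gives the lower bounds in (A) and (B). For the upper bounds, use $\hat\mu_n\pm\Phi^{-1}(1-\alpha/4)s_n$ from Theorems \ref{quartic} and \ref{cubic}. Its coverage does not depend on $\mu$ and exceeds $1-\alpha$ for large $n$.

In (C), the upper bound follows from $\mathrm{Var}\,\bar X_n=O(n^{2d-1})$. The spectral density of (\ref{model}) is comparable to that of fractional noise, so the variance of the best linear unbiased estimator is of exact order $n^{2d-1}$ \cite{A}. This means that (\ref{dual}) holds with all lags in place of $\mathcal S$ and with $n^{1-2d}$ in place of $n^{3(1-2d)}$. The argument after (\ref{dual}), with $F_1=F$, gives $\Delta_n(h)\le C|h|n^{1/2-d}$, and the lower bound follows. $\square$

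\end{document}
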